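# The space complexity of certifying bounds on the frequency moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized algorithms that read a sequence over $\{1,\ldots,n\}$ once and output a bound on its frequency moment $F_k$. The bound must always be valid, and with probability $3/4$ it must be within a factor $\alpha$ of the truth. For every fixed real $k\ge 0$, $k\neq 1$, and every $\alpha\ge1$, we determine the required memory up to factors polylogarithmic in $n$ and in the length of the sequence. For bounds from above it is $n/\alpha^{1/|k-1|}$, and randomness does not help. For bounds from below, randomness helps when $k<1/2$ and when $k>1$, but not in between. For example, $F_0$ and $F_2$ need memory $n/\alpha^2$ rather than $n/\alpha$. A further regime appears when $k>(3+\sqrt5)/2$.

## 1 Introduction

Consider a sequence $A=(a_1,a_2,\ldots)$ of at most $m$ members of $N=\{1,\ldots,n\}$, in which $i$ occurs $m_i$ times. Its frequency moments are $F_k=\sum_i m_i^k$, with $0^0=0$. Thus $F_0$ counts the distinct elements and $F_1$ is the length. Throughout, the sequence is read once, there are no deletions, and $m\ge 2n\ge4$ is known. The real number $k\ge0$, $k\ne1$, is fixed, and hidden constants may depend on it.

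Alon, Matias and Szegedy [1] showed that $F_0$ and $F_2$ can be estimated well in logarithmic space, and that linear space is needed if either randomization or approximation is given up. Their estimates are probably right, but a given run guarantees nothing. Some applications need a guarantee. Query optimizers, for instance, make use of bounds on join sizes that cannot fail [5]. We therefore ask how good a bound on $F_k$ a small memory can *certify*, if luck may affect the quality of the bound but not its validity.

Call a randomized algorithm with output $Y\ge0$ a *lower $\alpha$-estimator* of $F_k$ if, on every input,

$$\mathrm{Prob}[Y\le F_k]=1\qquad\text{and}\qquad \mathrm{Prob}[Y\ge F_k/\alpha]\ge 3/4 .$$

Call it an *upper $\alpha$-estimator* if $Y\ge F_k$ with probability 1 and $Y\le\alpha F_k$ with probability at least $3/4$.

Brody and Woodruff [4] studied such one-sided algorithms and showed that accurate ones need linear space. Indyk, Narayanan and Woodruff [11] treated one-sided estimates of the individual numbers $m_i$. For large $\alpha$, algorithms with two-sided error were studied by Li, Lin, Woodruff and Zhang [13], and deterministic ones by Chakrabarti and Kale [6]. The latter proved deterministic lower bounds of $\Omega(n/\alpha^{1/(1-k)})$ for $k<1$ and roughly $\Omega(n/\alpha^{k/(k-1)})$ for $k>1$. The tradeoff between $\alpha$ and memory for one-sided algorithms does not seem to have been considered.

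It is governed by the functions $U_k(n,\alpha)=n/\alpha^{1/|k-1|}$ and

$$
L_k(n,\alpha)=\begin{cases}
n/\alpha^{2} & 0\le k\le 1/2,\\[2pt]
n/\alpha^{1/(1-k)} & 1/2\le k<1,\\[2pt]
n/\alpha^{k/(k-1)}\;+\;n^{(1-1/k)^2}/\alpha^{(2k-1)/k^2} & k>1.
\end{cases}
$$

We prove the following for all $\alpha\ge 1$, with the convention that every algorithm uses at least one bit.

* Upper estimators need $\Omega(U_k)$ bits, and a simple deterministic algorithm uses $O((U_k+1)\lg m)$ bits. For $k>1$ this improves the lower bound of [6] by a factor of about $\alpha$, even for deterministic algorithms.
* Lower estimators need $\Omega(L_k)$ bits, except that for $k=1/2$ we only prove $\Omega(L_k/\lg n)$. They can be implemented with $(L_k+1)\lg^{O(1)}m$ bits.
* For lower estimators of $F_0$ the answer is $\Theta(n/\alpha^2)$ whenever $\alpha\le\sqrt{n/\lg n}$.

For $k>1$, the second term of $L_k$ matters only when $k>(3+\sqrt5)/2$. Ignoring polylogarithmic factors, the best values of $\alpha$ attainable with polylogarithmic memory are as follows.

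| | $F_0$ | $F_{1/2}$ | $F_2$ | $F_3$ |
|---|---|---|---|---|
| deterministic, or upper estimator | $n$ | $n^{1/2}$ | $n$ | $n^2$ |
| lower estimator | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{4/5}$ |

The main new tool in the lower bounds is an exact simulation. For any deterministic algorithm with $s$ bits, a uniformly random input can be replaced by a very repetitive random input without changing the distribution of the final state. If the elements of the new input are ranked by frequency, the expected rank of a random term is at most $s+2$.

Section 2 contains the algorithms, Section 3 the lower bounds, and Section 4 some remarks and open problems.

## 2 Space efficient one-sided algorithms

The deterministic algorithm is folklore. Split $N$ into $\lceil n/b\rceil$ groups of size at most $b=\lfloor\alpha^{1/|k-1|}\rfloor$, and count the terms in each group. If $Q$ is the sum of the $k$-th powers of these counts, then $F_k$ lies between $Q$ and $b^{1-k}Q$. This gives both kinds of $\alpha$-estimator with $O((U_k+1)\lg m)$ bits. Since $L_k=U_k$ for $1/2\le k<1$, it remains to construct lower estimators for $k<1/2$ and for $k>1$.

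In what follows, $c$ and $C$ denote positive constants that may change from line to line. Real powers are rounded down to within a factor of 2, which affects only these constants.

### 2.1 Certifying $F_0$

Elements that hash to different buckets are certainly different. We inspect different buckets at different times and reuse the memory. The resulting square root is analogous to the one in the online selection of an increasing subsequence, due to Samuels and Steele [17].

For use in the next subsection we treat the more general quantity

$$W_f=\sum_i\min\{m_i/f,\,1\}.$$

Note that $W_1=F_0$ and that $W_f\le n$.

**Theorem 2.1** *Let $s$ and $f$ be powers of 2. There is a one-pass algorithm using $O(s\lg(2f)+\lg n)$ bits whose output $Y_f$ never exceeds $W_f$. If $F_1\ge f$, then with probability at least $7/8$,*

$$Y_f\ge c\min\{W_f,\sqrt{sW_f}\}.$$

*In particular, $F_0$ has a lower $\alpha$-estimator using $O(n/\alpha^2+\lg n)$ bits.*

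**Proof.** The *weight* of a segment of $A$ is the value of $W_f$ on that segment alone. Weight is subadditive under concatenation, and appending a term increases it by an amount between 0 and 1. All hash functions below are uniform and pairwise independent. As in [1], they are obtained from affine maps over a binary field, and each takes $O(\lg n)$ bits.

The algorithm runs in consecutive *epochs*, indexed by the powers of two $H=1,2,4,\ldots$ up to $n$. Epoch $H$ chooses a new hash function $h$ from $N$ to $H$ buckets, and divides the buckets into $T=\max\{1,H/s\}$ equal windows. It consists of $T$ consecutive *phases*. During phase $j$ we count, up to $f$, the terms that fall in each bucket of window $j$. A bucket is *full* if its counter reaches $f$. Let $Z_H$ be the number of full buckets found in the epoch.

The output is the maximum of the numbers $Z_H$ and of the indicator of $F_1\ge f$. The buckets of an epoch are disjoint subsets of $N$, and a set whose elements occur at least $f$ times in total contributes at least 1 to $W_f$. Hence the output never exceeds $W_f$.

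Phases end according to the following rule. Put $K=256H$. Each phase chooses two new independent hash functions $g_1,g_2:N\to\{1,\ldots,K\}$. For each term $a$, and each $j$ with $g_j(a)=1$, an alarm sounds independently with probability $1/f$. The phase ends after the first term that sounds an alarm. The memory used is as stated.

Condition on the history before a phase, and consider a prefix of the remaining input, of weight $x$. An element occurring $u$ times in this prefix sounds an alarm through $g_1$ with probability

$$\frac{1-(1-1/f)^u}{K}\in\left[\frac{\min\{u/f,1\}}{2K},\ \frac{\min\{u/f,1\}}{K}\right].$$

These events are pairwise independent. By Chebyshev's Inequality, none of them occurs with probability at most $2K/x$. The same holds independently for $g_2$. So the prefix contains an alarm with probability at most $2x/K$, and contains none with probability at most $(2K/x)^2$. This has two consequences.

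* The expected weight of a phase, finished or not, is at most $1+\int_0^\infty\min\{1,(2K/x)^2\}\,dx\le5K$.
* Call a phase *short* if an alarm ends it at weight less than $8H$. A phase is short with probability at most $1/16$.

If $W_f<10240$, the output 1 suffices. Otherwise let $H$ be the largest power of 2 with $HT\le W_f/10240$. Then $H\ge c\min\{W_f,\sqrt{sW_f}\}$. The expected total weight of the phases in epochs $1,2,4,\ldots,H$ is at most $2560HT\le W_f/4$. If epoch $H$ is not completed, these phases cover $A$ and their total weight is at least $W_f$. Two applications of Markov's Inequality show that, with probability at least $1-\frac14-\frac18$, epoch $H$ is completed and at most half of its phases are short.

Fix phase boundaries with this property. They are independent of $h$. In a phase that is not short, the weight falling in a given bucket has mean $\mu\ge8$ and variance at most $\mu$. It is less than 1 with probability at most $\mu/(\mu-1)^2<1/6$, and weight at least 1 requires at least $f$ terms. Thus, with probability at least $2/3$, at least half of the buckets inspected in these phases are full, and then $Z_H\ge H/4$.

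One run therefore succeeds with probability at least $5/12$, and the maximum of four independent runs succeeds with probability at least $7/8$.

For $s\le n$ the guarantee implies $Y_f\ge cW_f\sqrt{s/n}$. The last assertion follows by taking $f=1$ and $s$ the least power of 2 above $Cn/\alpha^2$. If this exceeds $n$, compute $F_0$ exactly with $n$ bits. □

### 2.2 Certifying $F_k$ for small $k$

We write $F_k$, up to a constant factor, as a positive combination of the numbers $W_f$. Decompositions of this type are standard for concave functions of the frequencies (see Cohen [8]).

**Theorem 2.2** *For $0<k<1$, $F_k$ has a lower $\alpha$-estimator using $O((n/\alpha^2+1)\lg^2m)$ bits.*

**Proof.** Put $\gamma=(1-2^{-k})^{-1}+(1-2^{k-1})^{-1}$, and let $f$ range over the powers of 2 not exceeding $F_1$. For each integer $1\le x\le F_1$, summing two geometric series gives

$$(x/2)^k\le\sum_f f^k\min\{x/f,1\}\le\gamma x^k .$$

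Hence $2^{-k}F_k\le\sum_f f^kW_f\le\gamma F_k$.

Count $F_1$, run the algorithm of Theorem 2.1 for every power of two $f\le m$, and output $Y=\gamma^{-1}\sum_{f\le F_1}f^kY_f$. Then $Y\le F_k$. By Markov's Inequality, with probability at least $3/4$ the successful runs account for at least half of $\sum_f f^kW_f$. In that case $Y\ge cF_k\sqrt{s/n}$. Choose $s$ as before, and store all frequencies exactly if $s>n$. □

### 2.3 Certifying $F_k$ for $k>1$

As in [1], we sample positions and count the later occurrences of the sampled elements. There is not enough room for all the counters, so some are dropped. Related dropping rules appear in the work of Braverman and Ostrovsky [3] and of Jayaram, Woodruff and Zhou [12]. The additional idea here is that if too many useful counters are dropped, then the counters that displaced them certify a large moment.

**Theorem 2.3** *For $k>1$, $F_k$ has a lower $\alpha$-estimator using $(L_k(n,\alpha)+1)\lg^{O(1)}m$ bits.*

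The basic procedure has positive integer parameters $s,f$ and a probability $q\le1/f$. Each position $p$ is sampled independently with probability $q$. A sampled position opens an *entry*, which stores $p$ and $a_p$ and counts the occurrences of $a_p$ from position $p$ on. An entry whose count reaches $f$ is *completed* and is closed at once. The *class* of an open entry with count $r$ is $\lfloor\lg r\rfloor$.

After each term has been processed, we keep in each class the $s$ most recently opened entries and *drop* the others. Let $r_p$ be the last count of entry $p$. Let $M$ be the largest number of entries that counted one and the same term, or 1 if there were no entries. The output is

$$Y=\frac1M\sum_p r_p^k .$$

The procedure uses $O(s\lg^2m)$ bits for the parameters chosen below. The entries of element $i$ satisfy $r_p\le m_i$ and $\sum r_p\le Mm_i$. Therefore $Y\le F_k$ always.

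**Lemma 2.4** *Suppose that $D$ elements have frequency at least $2f-1$, and that $qfD\ge1/2$. Then with probability at least $3/100$,*

$$Y\ge\frac{c}{\lg m}\min\left\{qDf^{k+1},\ \frac{(sf)^k}{(qF_1)^{k-1}}\right\}.$$

**Proof.** Let $P$ consist of the positions of the first $f$ occurrences of each of these $D$ elements. An entry opened in $P$ is completed unless it is dropped. An entry can be displaced only by entries opened after it. By backward induction, its history depends only on the sampling coins of later positions.

Call $p\in P$ *safe* if an entry opened at $p$ would be completed. This is determined by the coins of the positions after $p$, whether or not $p$ is sampled.

Put $R=\sum_p r_p$, and let $E_j$ be the set of sampled positions $z$ with $r_z\ge2^j$. Suppose $p$ is unsafe and would be dropped in class $j$. Then there are $s$ positions $z\in E_j$, $z>p$, such that $a_p$ occurs fewer than $2^{j+1}$ times in $[p,z]$. For a given element $i$ and a given $z$, fewer than $2^{j+1}$ occurrences $p$ of $i$ have this property. So the number of unsafe occurrences of $i$ is at most

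$$\frac1s\sum_j2^{j+1}|E_j|\le\frac{4R}{s}.$$

In particular, if $R\le sf/8$ then at least $Df/2$ positions are safe.

Expose the coins from the last position to the first. Whether a position is safe is known before its coin is exposed. Hence the coins of the safe positions, padded with new coins if necessary, form a sequence of independent trials with success probability $q$. Let $X$ be the number of successes in the first $\lceil Df/2\rceil$ trials. Its mean is $\mu\ge qDf/2\ge1/4$, and the Paley–Zygmund Inequality gives

$$\mathrm{Prob}[X\ge\mu/2]\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac1{20}.$$

Except with probability $1/100$, at most $100qF_1$ entries are opened. An entry that counts a given term was opened at one of the last $f$ occurrences of that element. Thus $\mathrm{Prob}[M\ge\ell]\le m(qf)^\ell/\ell!\le m/\ell!$ for $\ell\ge2$, and $M=O(\lg m)$ except with probability $1/100$.

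All three events hold with probability at least $3/100$. Assume they do. If $R\le sf/8$, at least $X\ge qDf/4$ entries are completed, so $\sum r_p^k\ge qDf^{k+1}/4$. If $R>sf/8$, convexity gives $\sum r_p^k\ge(sf/8)^k/(100qF_1)^{k-1}$. □

**Proof of Theorem 2.3.** Put $\beta=\alpha/(C\lg^2m)$ for a large constant $C$. If $\beta<1$, the allowed memory suffices to store all frequencies. Otherwise let $s=\lceil L_k(n,\beta)\rceil$. For all powers of two $1\le f\le m$ and $1/(2m)\le q\le1/f$, run 50 independent copies of the procedure. Output the maximum of their outputs and of $F_1^k/n^{k-1}$. This never exceeds $F_k$, and the memory is $O(s\lg^4m)$, which is within the stated bound.

Choose a power of two $f\ge1$ maximizing $Df^k$, where $D=|\{i:m_i\ge2f-1\}|$. Grouping the elements by frequency gives $F_k\le4^k(1+\lg m)Df^k$. It therefore suffices to obtain an output of at least $cDf^k/(\beta\lg m)$ with probability $3/4$.

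If $F_1^k/n^{k-1}\ge Df^k/\beta$ we are done. Otherwise $u=F_1/f$ satisfies

$$D\le u\le n^{1-1/k}(D/\beta)^{1/k}.\tag{1}$$

Consider the value of $q$ with $\frac12\le qf\min\{D,\beta\}\le1$. Lemma 2.4 applies, and the first term in its minimum is at least $Df^k/(2\beta)$. The second term is at least $Df^k/\beta$, provided that

$$(D/\beta)(qF_1)^{k-1}\le s^k.\tag{2}$$

Suppose $D\ge\beta$. By (1), $u^k\le n^{k-1}u/\beta$, so $u/\beta\le n/\beta^{k/(k-1)}\le s$. Both $D/\beta$ and $qF_1$ are at most $u/\beta$, and (2) follows.

Suppose $D<\beta$. Then $qF_1\le u/D$, and by (1) the left side of (2) is at most

$$\varphi(D)=(D/\beta)\,(n/D)^{(k-1)^2/k}\,\beta^{-(k-1)/k}.$$

This is a monotone function of $D$, so it suffices to check the endpoints of $[1,\beta]$:

$$\varphi(1)=\left(\frac{n^{(1-1/k)^2}}{\beta^{(2k-1)/k^2}}\right)^{k}\le s^k,\qquad
\varphi(\beta)=\left(\frac{n}{\beta^{k/(k-1)}}\right)^{(k-1)^2/k}\le s^k .$$

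Finally, one of the 50 copies succeeds with probability at least $1-0.97^{50}>3/4$. □

**Remark.** If the first term of $L_k$ is $\rho$, the second equals $\rho^\theta n^{(k-1)(k^2-3k+1)/k^3}$, where $\theta=(2k-1)(k-1)/k^3<1$. For $1<k\le(3+\sqrt5)/2$ it is thus at most $\rho+1$. For larger $k$ it is a positive power of $n$ even when $\rho=1$.

## 3 Lower bounds

In this section an algorithm uses $s\ge1$ bits if it has at most $2^s$ states between consecutive terms. In addition to tossing coins, it may read a random string that is not charged to its memory. We assume $s\le n/8$, as otherwise there is nothing to prove.

Fixing the string and the coins gives a deterministic algorithm, whose transitions may depend on the position. There are finitely many inputs, so with probability 1 this algorithm outputs a valid bound on all of them. We may therefore test it on inputs constructed with knowledge of its transitions.

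We give two such constructions, each preserving the distribution of the final state. The first replaces a diverse input by a repetitive one, and the second does the opposite.

### 3.1 Imitating a random sequence by a repetitive one

**Theorem 3.1** *The following hold already for sequences of length $n$.*

*(i) For $k>1$, every upper $\alpha$-estimator of $F_k$ uses $\Omega(n/\alpha^{1/(k-1)})$ bits.*

*(ii) For $0\le k<1$, every lower $\alpha$-estimator of $F_k$ uses $\Omega(L_k(n,\alpha))$ bits if $k\ne1/2$, and $\Omega(n/(\alpha^2\lg n))$ bits if $k=1/2$.*

For a sequence $B$ with frequencies $m_i$, define

$$G(B)=\min_\pi\sum_i\pi(i)\,m_i,$$

where $\pi$ ranges over the permutations of $N$. We think of $\pi(i)$ as the rank of $i$. Divided by the length, $G(B)$ is Massey's guesswork [14] of the empirical distribution. The theorem will be deduced from the following statement.

**Proposition 3.2** *For every deterministic algorithm using $s$ bits and every $\ell$, there is a random sequence $B\in N^\ell$ such that*

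$$\mathrm E\,G(B)\le(s+2)\ell$$

*and the final state on $B$ has exactly the same distribution as on a uniformly random member of $N^\ell$.*

We shall choose one random ranking and draw every term from near its top. The algorithm cannot remember much about the ranking, so the ranking can be reused, in the spirit of the generator of Nisan and Zuckerman [16]. Each term must nevertheless be exactly uniform given the state. The next lemma achieves this. It is loosely related to the rejection sampling of [10], where the list of samples is unbiased and the target distribution is not.

**Lemma 3.3** *Let $0<p\le1$, and let $\pi$ be a random permutation of $N$ that takes no value with probability more than $1/(p\,n!)$. Then $\pi$ can be coupled with a uniformly distributed $x\in N$ so that*

$$\mathrm E\,\pi(x)\le2+\ln(1/p).$$

**Proof.** Minimizing $\mathrm E\,\pi(x)$ over all couplings is a finite transportation problem. By linear programming duality, its value is the maximum of $\mathrm E\,Z$ over all functions $\psi:N\to\mathbb R$ with $\sum_x\psi(x)=0$, where

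$$Z=\min_{x\in N}\big(\pi(x)+\psi(x)\big).$$

Fix such a $\psi$ and a real $z$. We claim that for a *uniform* permutation, $\mathrm{Prob}[Z>z]\le e^{1-z}$.

For integers $i\ge1$ put $V_i=\{x:\psi(x)\le z-i\}$, so that $V_1\supseteq V_2\supseteq\cdots$. If $V_n\ne\emptyset$, then $Z\le z$ always, so assume $V_n=\emptyset$. The event $Z>z$ says that $\pi^{-1}(i)\notin V_i$ for all $i\le n$.

Reveal $\pi^{-1}(1),\pi^{-1}(2),\ldots$ in order. If the first $i-1$ conditions hold, no member of $V_i$ has been used. The $i$-th condition then holds with probability at most $1-|V_i|/n$. Each $x$ belongs to at least $z-\psi(x)-1$ of the sets $V_i$, and therefore

$$\mathrm{Prob}[Z>z]\le\exp\Big(-\frac1n\sum_{i\ge1}|V_i|\Big)\le e^{1-z},$$

as claimed.

For the permutation in the lemma, this probability is at most $e^{1-z}/p$. Consequently

$$\mathrm E\,Z\le\int_0^\infty\min\{1,e^{1-z}/p\}\,dz=2+\ln(1/p).\qquad\Box$$

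**Proof of Proposition 3.2.** Choose $\pi$ uniformly, and construct $B=(b_1,\ldots,b_\ell)$ term by term. Let $\sigma_{t-1}$ be the state after $b_1,\ldots,b_{t-1}$, and put $p_\sigma=\mathrm{Prob}[\sigma_{t-1}=\sigma]$.

Conditioned on $\sigma_{t-1}=\sigma$, the permutation $\pi$ satisfies the hypothesis of Lemma 3.3 with $p=p_\sigma$. Take the resulting coupling, and draw $b_t$ from the conditional distribution of $x$ given $\pi$. Then $b_t$ is uniform and independent of $\sigma_{t-1}$. By induction, $\sigma_t$ has the same distribution as on a uniform input. Moreover,

$$\mathrm E\,\pi(b_t)\le2+\sum_\sigma p_\sigma\ln(1/p_\sigma)\le2+s .$$

Since $G(B)\le\sum_t\pi(b_t)$, the result follows. □

**Proof of Theorem 3.1.** Apply the proposition with $\ell=n$ to each fixed choice of the algorithm's randomness. With probability at least $3/4$ we have $G(B)\le4(s+2)n\le12sn$. Consider such a $B$, and number its frequencies in nonincreasing order, so that $\sum_i i\,m_i\le12sn$.

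(i) The first $24s$ elements account for at least $n/2$ terms, so $F_k(B)\ge(n/2)^k/(24s)^{k-1}$. The output is valid on $B$, and has the same distribution on $B$ as on a uniform input. Hence, on a uniform input, $Y\ge cn(n/s)^{k-1}$ with probability at least $3/4$.

On a uniform input $\mathrm E\,2^{m_i}=(1+1/n)^n\le e$, so $F_k\le Cn$ with probability at least $3/4$. Also $Y\le\alpha F_k$ with probability at least $3/4$. These three events intersect, giving $\alpha\ge c(n/s)^{k-1}$.

(ii) By Hölder's Inequality, for every set $I$ of indices,

$$\sum_{i\in I}m_i^k\le(12sn)^k\Big(\sum_{i\in I}i^{-k/(1-k)}\Big)^{1-k}.\tag{3}$$

If $k<1/2$, put $u=\lceil\sqrt{sn}\rceil$. By (3), the indices $i\le u$ contribute $O((sn)^ku^{1-2k})=O(u)$ to $F_k(B)$. The others contribute at most $\sum_{i>u}m_i\le12sn/u=O(u)$.

If $k\ge1/2$, the indices $i\le s$ contribute at most $s^{1-k}n^k$ by concavity, and we apply (3) to $s<i\le n$. Altogether $F_k(B)\le C\Lambda$, where

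$$\Lambda=\begin{cases}\sqrt{sn}&k<1/2,\\ \sqrt{sn\lg n}&k=1/2,\\ s^{1-k}n^k&1/2<k<1.\end{cases}$$

Thus $Y\le C\Lambda$ with probability at least $3/4$ on a uniform input.

Such an input misses at most $n/e$ elements in expectation. So $F_k\ge F_0\ge n/4$, except with probability at most $4/(3e)<1/2$. Also $Y\ge F_k/\alpha$ with probability at least $3/4$. Again the three events intersect, so $n/(4\alpha)\le C\Lambda$. Solving for $s$ completes the proof. □

### 3.2 Imitating a repetitive sequence by a diverse one

The next theorem extends the two deterministic bounds of Chakrabarti and Kale [6] to one-sided algorithms. As in their argument, the hard inputs repeat one set many times. We use a distributional form of that argument, which will also be needed in Section 3.3.

**Theorem 3.4** *The following hold already for sequences of length at most $n$.*

*(i) For $0\le k<1$, every upper $\alpha$-estimator of $F_k$ uses $\Omega(n/\alpha^{1/(1-k)})$ bits.*

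*(ii) For $k>1$, every lower $\alpha$-estimator of $F_k$ uses $\Omega(n/\alpha^{k/(k-1)})$ bits.*

Write $[d]=\{1,\ldots,d\}$. For $db\le n$, identify $[d]\times[b]$ with a subset of $N$. Given sets $J_1,\ldots,J_h\subseteq[d]$ and a vector $y\in[b]^d$, let $A(y)$ be the sequence of $h$ *rounds* in which round $i$ lists the pairs $(j,y_j)$, $j\in J_i$, in increasing order of $j$.

**Proposition 3.5** *Suppose each $j$ belongs to at most $b$ of the sets $J_i$. For every deterministic algorithm using $s$ bits there is a random sequence $B$ over $[d]\times[b]$, of the same length as $A(y)$ and with some of its terms marked, such that:*

*(a) the final state on $B$ has the same distribution as on $A(y)$ with $y$ uniform;*

*(b) no element occurs more than $b$ times, and the expected number of marked terms is at most $hs$;*

*(c) for each element $v$, the number $X_v$ of its unmarked occurrences satisfies $\mathrm E\,2^{X_v}\le e^8$.*

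**Proof.** Let $\sigma_i$ be the state after $i$ rounds of $A(y)$, with $y$ uniform. Construct $B$ round by round. If round $i$ starts in state $\sigma$, draw a new vector $y'$ from the conditional distribution of $y$ given $\sigma_{i-1}=\sigma$, and list the pairs $(j,y'_j)$, $j\in J_i$. By induction, the current state and $y'$ have the same joint distribution as $(\sigma_{i-1},y)$. This proves (a). The first part of (b) is immediate.

For this round and state, and for $j\in J_i$, let $\nu$ be the distribution of $y'_j$. Mark the term $(j,y'_j)$ if $\nu(y'_j)>8/b$. The relative entropy of $\nu$ with respect to the uniform distribution is

$$\sum_{w\in[b]}\Big(\nu(w)\ln(b\,\nu(w))-\nu(w)+\frac1b\Big).$$

Every summand is nonnegative, and a summand with $\nu(w)>8/b$ is at least $\nu(w)$. Averaging over $\sigma$, the probability that the term is marked is at most the mutual information $I(y_j;\sigma_{i-1})$. Since the coordinates of $y$ are independent,

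$$\sum_jI(y_j;\sigma_{i-1})\le I(y;\sigma_{i-1})\le s.$$

This proves (b).

Finally, a given element can occur in only $b$ prescribed rounds. In each of them, given the past, it occurs unmarked with probability at most $8/b$. Hence $\mathrm E\,2^{X_v}\le(1+8/b)^b\le e^8$. □

For $k>1$, an element with $X_v$ unmarked and $X'_v\le b$ marked occurrences contributes at most $2^k(X_v^k+b^{k-1}X'_v)$ to $F_k(B)$. Consequently, under the hypothesis of the proposition, the output of a lower estimator on $A(y)$ satisfies

$$\mathrm E\,Y\le C_0\,(n+hsb^{k-1}).\tag{4}$$

Here $C_0$ depends only on $k$, and the expectation is over $y$ and the algorithm's randomness.

**Proof of Theorem 3.4.** In both parts take $h=b$ and $J_i=[d]$, so that $F_k(A(y))=db^k$.

(i) Let $d=8s$ and $b=\lfloor n/d\rfloor$. By Markov's Inequality, with probability at least $1/2$ the sequence $B$ has at most $4bs=db/2$ marked terms and satisfies $\sum_vX_v^2\le Cdb$. The Cauchy–Schwarz Inequality then gives

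$$F_k(B)\ge F_0(B)\ge\frac{(db/2)^2}{Cdb}\ge c\,db.$$

So on $A(y)$ an upper estimator outputs at least $c\,db$ with probability at least $1/2$. It outputs at most $\alpha db^k$ with probability at least $3/4$. Therefore $\alpha\ge cb^{1-k}$, which gives $s=\Omega(n/\alpha^{1/(1-k)})$.

(ii) Let $b=\lfloor(n/s)^{1/k}\rfloor$ and $d=\lfloor n/b\rfloor$. By (4),

$$\frac{3db^k}{4\alpha}\le\mathrm E\,Y\le C_0(n+sb^k)\le2C_0n.$$

Thus $\alpha\ge c(n/s)^{1-1/k}$, as required. □

### 3.3 The second term for large $k$

**Theorem 3.6** *For $k>1$, every lower $\alpha$-estimator of $F_k$ on sequences of length at most $2n$ uses $\Omega(n^{(1-1/k)^2}/\alpha^{(2k-1)/k^2})$ bits.*

We combine (4) with the multiparty disjointness problem introduced in [1]. In this problem $t$ players hold sets $S_1,\ldots,S_t\subseteq[d]$. The sets are either pairwise disjoint, or have one element common to all of them and are otherwise disjoint. Every randomized blackboard protocol that distinguishes the two cases with error at most $1/4$ writes $\Omega(d/t)$ bits in total. This was proved by Chakrabarti, Khot and Sun [7] for one-way protocols and by Gronemeier [9] in general. By Newman's argument [15], public coins save at most $O(\lg(dt))$ bits.

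**Proof.** Put $x=n/s$. The assertion is equivalent to

$$\alpha\ge c\,x^{k^2/(2k-1)}/n.\tag{5}$$

Since $\alpha\ge1$, we may assume that $n$ is large and that $x^{k^2/(2k-1)}\ge n$. For a large integer constant $K\ge4$, set

$$t=\lfloor x^{(k-1)/(2k-1)}\rfloor,\qquad d=Kst^2,\qquad b=\lfloor n/d\rfloor .$$

Both $t$ and $b$ are at least a fixed positive power of $n$. Also $c\,x^{1/(2k-1)}\le b\le x^{1/(2k-1)}$, and hence $stb^k\le n$. For sufficiently large $K$, the disjointness problem needs more than $st$ bits even with public coins.

The players use public coins to choose $y\in[b]^d$ and the algorithm's random string. In turn, each player $i$ feeds the algorithm $b$ rounds, each listing the pairs $(j,y_j)$ for $j\in S_i$, and passes on the state. The input has length at most $b(d+t)\le2n$. The last player announces "intersecting" if and only if $Y>8C_0n$. The total communication is at most $st$ bits.

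If the sets are disjoint, each $j$ appears in at most $b$ of the $h=tb$ rounds. By (4), $\mathrm E\,Y\le C_0(n+stb^k)\le2C_0n$, so the protocol errs with probability at most $1/4$.

If the sets intersect, some element occurs $tb$ times, and $Y\ge(tb)^k/\alpha$ with probability at least $3/4$. Since the protocol is too short to be correct, we must have $(tb)^k/\alpha\le8C_0n$. As $tb\ge c\,x^{k/(2k-1)}$, this proves (5). □

Theorems 3.1, 3.4 and 3.6 together give all the lower bounds stated in the introduction.

## 4 Concluding remarks

The change of behaviour at $k=1/2$ comes from inequality (3), whose series converges exactly when $k>1/2$. It reflects the relation between guesswork and the Rényi entropy of order $1/2$ found by Arikan [2].

Proposition 3.2 does not refer to the function being estimated, so it applies to other statistics as well. For example, a distribution on the positive integers with mean $\mu$ has entropy at most $\lg(e\mu)$. Hence an $s$-bit algorithm that never overestimates the empirical entropy outputs at most $\lg s+O(1)$, with probability at least $3/4$, on a uniformly random sequence of any length.

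Our bounds match up to a constant factor for lower estimators of $F_0$ with $\alpha\le\sqrt{n/\lg n}$, but in general they leave polylogarithmic gaps. In particular, we do not know whether the loss of $\lg n$ at $k=1/2$ is necessary. It would also be interesting to find the corresponding tradeoffs for several passes and for sequences with deletions.
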